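# Attainable Autocorrelation Functions and Timescale Hierarchies in the Mean-Field Theory of Spiking Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autocorrelation times of cortical neurons differ between and within areas, and network structure is one candidate explanation. We determine what structure can achieve within the dynamic mean-field theory of block-structured random networks. For generalized linear model neurons (Poisson spiking, no spike history, exponential membrane and synaptic filters), we prove that in every stationary state the autocorrelation function of every neuron is, apart from its delta peak, a positive mixture of centered Gaussians. This holds for any number of populations, any coupling strengths and delays, and any smooth nonnegative nonlinearity whose slope grows at most exponentially. In particular, no single-neuron spectrum has a peak at nonzero frequency. For identical neurons with exponential nonlinearity and instantaneous synapses, we prove a converse. If the number of populations and their firing rates are unrestricted, an explicit criterion is necessary and sufficient for prescribed autocorrelation functions to be attainable to arbitrary accuracy. In this model, every hierarchy of integrated timescales can be approximated, whereas asymptotic timescales never decrease along a projection. We also obtain the distribution of timescales within a population. Finally, the restriction on the shape disappears for leaky integrate-and-fire neurons without refractory period: up to a constant, their input autocorrelation can approximate any continuous positive definite function on any finite range of lags.

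## I. Introduction

The activity of a cortical neuron stays correlated with itself for tens to hundreds of milliseconds. This *intrinsic timescale* increases from sensory to prefrontal areas [1] and varies widely among the neurons of one area [2]. Population rate models show that such a hierarchy can result from local properties together with long-range connectivity [3]. This raises an inverse problem. Which single-neuron autocorrelation functions, and which hierarchies of timescales, can connectivity produce at all?

Dynamic mean-field theory (DMFT) gives this question a precise form, because it determines single-neuron statistics from the statistics of the connectivity. It was developed for random networks of rate units [4] and extended to several populations [5,6] and to white and colored noise [7,8]. Adaptation can produce peaks in the spectrum [9], and heterogeneous self-coupling or degree-dependent feedback can produce broad distributions of timescales [10,11]. Each of these works starts from a family of networks and computes its dynamics.

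For spiking networks, van Meegen and van Albada [12], building on Ref. [13], formulated the DMFT for an arbitrary block structure. They solved it by iteration for generalized linear model (GLM) neurons and, approximately, for leaky integrate-and-fire (LIF) neurons. For one effective GLM population, they derived the asymptotic timescale. They proposed the influence of the architecture and the fitting of timescale hierarchies as applications, and left the variability of the timescale within a population as an open problem.

The obstacle to a general answer is the number of populations. For one population, the DMFT equation describes a particle in a one-dimensional potential [4]. For several, it is a nonlinear system that in general has no potential, and directed loops give its linearization oscillating modes. To our knowledge, it was not known whether its solutions even decay monotonically.

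In this paper, we solve the inverse problem at the level of the mean-field equations. First, we show that in every stationary state of a GLM network with exponential filters, all autocorrelation functions are mixtures of Gaussians (Theorem 1). Second, for identical neurons with exponential nonlinearity and instantaneous synapses, we determine exactly the closure of the attainable set, allowing any number of populations and any firing rates (Theorem 2). Third, we determine the attainable hierarchies in this model (Theorem 3) and, for increasing nonlinearities, the variability within a population (Theorem 4). Lastly, we show that the input currents in LIF networks without refractory period obey no comparable restriction (Theorem 5).

The function class in Theorem 1 was studied by Schoenberg [14]. The proof adapts two classical ideas: the infrared argument of Mermin and Wagner [15] and the sliding method of Berestycki and Nirenberg [16].

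We begin with the mean-field equations. We then treat GLM neurons and LIF neurons in turn. Two technical arguments are given in the Appendix.

## II. Mean-Field Theory for Arbitrary Architectures

### A. Input statistics

We consider finitely many populations, labeled by Greek indices. The synaptic weights from population $\beta$ to population $\alpha$ are independent, with mean $\bar g^{\alpha\beta}/N^\beta$ and variance $(g^{\alpha\beta})^2/N^\beta$.

A GLM neuron spikes as a Poisson process with intensity $\phi^\alpha(V(t))$. We assume throughout that $\phi^\alpha\ge0$ is continuously differentiable and that its derivative grows at most exponentially. The voltage $V$ is a constant drive plus the filtered input. Each projection has a delay and finitely many exponential synaptic filters of unit area, possibly none. These are followed by the membrane filter $\Theta(t)e^{-t/\tau_{\rm m}^\alpha}$.

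We write $\tilde\psi(\omega)=\int e^{i\omega\tau}\psi(\tau)\,d\tau$ and

$$k_t(\tau)=\frac{1}{2t}e^{-|\tau|/t},\qquad \tilde k_t(\omega)=\frac1{1+t^2\omega^2}.$$

In DMFT, the voltage is a stationary Gaussian process with mean $\mu^\alpha$ and autocorrelation function $C^\alpha$. The self-consistency equations [12] are

$$C^\alpha=\sum_\beta G^{\alpha\beta}\,k^{\alpha\beta}*\big[\nu^\beta\delta+F^\beta(C^\beta)\big].\tag{1}$$

Here $G^{\alpha\beta}=(\tau_{\rm m}^\alpha g^{\alpha\beta})^2$, and $k^{\alpha\beta}$ is the convolution of the kernels $k_t$ over all time constants of the projection, including $\tau_{\rm m}^\alpha$. The delays cancel. Furthermore,

$$\nu^\beta=\langle\phi^\beta(V)\rangle,\qquad F^\beta(c)=\langle\phi^\beta(V)\phi^\beta(V')\rangle,$$

where $V,V'$ are jointly Gaussian with mean $\mu^\beta$, variance $C^\beta(0)$, and covariance $c$. By Mehler's formula, $F^\beta$ is a power series with nonnegative coefficients. It converges at $c=C^\beta(0)$, together with its first derivative.

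A *stationary state* is a solution of Eq. (1) in real, continuous, positive definite functions whose means satisfy $\mu^\alpha=\mu^\alpha_{\rm ext}+\tau_{\rm m}^\alpha\sum_\beta\bar g^{\alpha\beta}\nu^\beta$. Our necessary conditions do not use this last equation. In our constructions, we satisfy it by choosing the drives $\mu^\alpha_{\rm ext}$, so each population may be taken excitatory or inhibitory.

By the *basic model* we mean the case simulated in Ref. [12], with a common $\tau_{\rm m}$ and no synaptic filters.

### B. Output statistics

We will show that $C^\alpha=q^\alpha+\Delta^\alpha$, where $q^\alpha\ge0$ is constant and $\Delta^\alpha$ is positive definite and decays. The voltage of a neuron is then $\mu^\alpha+\zeta+\xi(t)$. The static part $\zeta\sim\mathcal N(0,q^\alpha)$ labels the neuron, and $\xi$ has autocorrelation $\Delta^\alpha$.

We drop the population index and set $\bar\phi(x)=\langle\phi(x+\xi(0))\rangle$. Neuron $\zeta$ has rate $\nu_\zeta=\bar\phi(\mu+\zeta)$ and spike-train autocorrelation function $\nu_\zeta\delta+c_\zeta$. Again by Mehler's formula,

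$$c_\zeta(\tau)=\sum_{n\ge1}\frac{\bar\phi^{(n)}(\mu+\zeta)^2}{n!}\,\Delta(\tau)^n .\tag{2}$$

The population average is $c=\langle c_\zeta\rangle_\zeta=F(q+\Delta)-F(q)$. As in Ref. [12], we use the integrated and the asymptotic timescale,

$$\tau_c=\int_0^\infty\frac{|c(\tau)|}{c(0)}\,d\tau,\qquad \frac1{\tau_\infty}=-\lim_{\tau\to\infty}\frac{\ln c(\tau)}{\tau},$$

and likewise for individual neurons.

### C. Gaussian mixtures

A *Gaussian mixture* is a function

$$\psi(\tau)=\int_{[0,\infty)}e^{-p\tau^2}\,m(dp)$$

with a finite positive measure $m$. A function $y$ on $(0,\infty)$ is *completely monotone* if $(-1)^ny^{(n)}\ge0$ for all $n\ge0$. By Bernstein's theorem, these functions are exactly the Laplace transforms of positive measures on $[0,\infty)$. They are closed under pointwise limits [17, Ch. 1]. Hence an even continuous $\psi$ is a Gaussian mixture if and only if it is a completely monotone function of $\tau^2$.

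Let $H_R(\tau)=(4\pi R)^{-1/2}e^{-\tau^2/4R}$ and $H_0=\delta$, so that $\tilde H_R=e^{-R\omega^2}$. Then

$$k_t=\int_0^\infty e^{-s}H_{t^2s}\,ds,\qquad H_R*H_{R'}=H_{R+R'},\qquad H_RH_{R'}\propto H_{RR'/(R+R')}.\tag{3}$$

Thus filters combine the parameters $R$ like resistors in series, and nonlinearities combine them like resistors in parallel. The same rules are familiar from Feynman diagrams [18].

It follows that the Gaussian mixtures contain $k_t$. They are closed under positive linear combinations, products, convolution with $k_t$, and pointwise limits that are continuous. The Fourier transform of an integrable Gaussian mixture is completely monotone in $\omega^2$.

## III. Generalized Linear Model Neurons

### A. Shape of the autocorrelation function

**Theorem 1.** *In every stationary state of the GLM networks of Sec. II A, we have $C^\alpha=q^\alpha+\Delta^\alpha$, where $q^\alpha\ge0$ and $\Delta^\alpha$ is an exponentially decaying Gaussian mixture. The functions $c^\alpha_\zeta$ of all neurons and their averages $c^\alpha$ are exponentially decaying Gaussian mixtures as well.*

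In particular, autocorrelation functions are nonnegative and nonincreasing in $|\tau|$, and power spectra are nonincreasing in $|\omega|$. The theorem does not assume that the state is unique or stable, or that its correlations decay. Without synaptic filters, even stationarity follows as soon as the means and variances converge in time (Appendix B).

By Eq. (3), the right-hand side of Eq. (1) maps Gaussian mixtures to Gaussian mixtures. This does not prove the theorem, because an invariant set need not contain every fixed point. We first identify the static part of an arbitrary solution. We then reconstruct its dynamic part by a modified iteration that keeps the variances fixed.

#### 1. Reduction to single filters

We introduce one unknown for each voltage and one for the output of each synaptic filter. Equation (1) becomes

$$C_i=k_i*\big[D_i\delta+f_i(C)\big],\qquad i=1,\dots,n,\tag{4}$$

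with $k_i=k_{t_i}$ and $D_i\ge0$. For the given state, we regard $D_i$ and $f_i$ as fixed. The system has three properties.

**(P1)** Each $f_i$ is a power series with nonnegative coefficients. It converges at $C(0)$, together with its first derivatives.

**(P2)** Each $C_i$ is continuous, positive definite, and nonnegative.

**(P3)** Draw an arrow $j\to i$ if $f_i$ depends on its $j$th argument. Then every directed cycle contains an index with $D_i>0$.

The nonnegativity in (P2) holds because $F^\beta(C^\beta(\tau))$ is the average of a product of two intensities. Property (P3) holds because every cycle passes through the first filter of some projection, which receives the white term $G^{\alpha\beta}\nu^\beta\delta$. If $\nu^\beta=0$, then $F^\beta=0$ and the arrow is absent.

Inequalities between vectors are meant componentwise, and $r(\cdot)$ denotes the spectral radius.

#### 2. Static contribution

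**Lemma 1.** *Assume (P1)–(P3). Then $C=q+\Delta$, where $q=f(q)\ge0$, $\Delta\ge0$, and each $\Delta_i$ has a nonnegative integrable spectral density. Moreover, $r(f'(q))<1$.*

*Proof.* By Bochner's theorem, $C_i(\tau)=\int e^{i\omega\tau}S_i(d\omega)$ with finite positive measures $S_i$. Let $K=\operatorname{diag}(\tilde k_i)$ and $\sigma=KD\,d\omega/2\pi$. Equation (4) reads

$$S=\sigma+Kf(S),$$

where products in $f$ are convolutions and constants are multiples of $\delta_0$.

Set $q^0=0$ and $q^{m+1}=f(q^m)$. Since $C\ge0$ and $S\ge0$, induction gives $C(\tau)\ge q^m$ for all $\tau$ and $S\ge q^m\delta_0$. The increasing limit $q$ therefore satisfies $q=f(q)$, $C\ge q$, and $S\ge q\delta_0$.

Split $S=S^{\rm s}+S^{\rm a}$ into its singular and absolutely continuous parts. On vectors of finite measures, define the positive linear operator

$$Lw=K\,[f'(S^{\rm s})*w].$$

When we expand $f(S^{\rm s}+S^{\rm a})$, every term that contains a factor of $S^{\rm a}$ is absolutely continuous. Hence

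$$S^{\rm s}\le Kf(S^{\rm s}),\qquad S^{\rm a}\ge\sigma+LS^{\rm a}.\tag{5}$$

Let $\|\cdot\|$ denote the total mass. Iterating the second inequality gives

$$\sum_{m\ge0}\|L^m\sigma\|\le\|S^{\rm a}\|<\infty.\tag{6}$$

We claim that *a vector $w$ of finite positive measures with $w\le Lw$ must vanish.* Let $w_x$ be the translate of $w$ by $x\in[0,1]$, and let $b=\max_it_i$. Convolution commutes with translation, and $|(\ln\tilde k_i)'|\le b$. Therefore $w_x\le e^{bx}Lw_x$. The average $W=\int_0^1w_x\,dx$ has a bounded density and satisfies

$$W\le e^bLW,\qquad \|L^mW\|\ge\|w\|\int_0^1e^{-mbx}\,dx .\tag{7}$$

The measure $f'(S^{\rm s})*W$ also has a bounded density. So the first inequality in Eq. (7) gives $W_i\le\text{const}\cdot\sigma_i$ whenever $D_i>0$. By (P3), the remaining indices can be ordered so that each depends only on earlier ones and on those with $D_j>0$. Applying the same inequality in this order yields

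$$W\le\text{const}\cdot\sum_{l=0}^nL^l\sigma .$$

Thus $\sum_m\|L^mW\|<\infty$ by Eq. (6). The integral in Eq. (7) is of order $1/m$, which is not summable. Hence $w=0$, as claimed.

We use the claim twice. First, let $w=S^{\rm s}-q\delta_0\ge0$. Equation (5) and a telescoping of each monomial give

$$w\le K\big[f(S^{\rm s})-f(q\delta_0)\big]\le Lw .$$

Hence $S^{\rm s}=q\delta_0$, and $\Delta=C-q$ has spectral measure $S^{\rm a}$. Second, suppose that $r(f'(q))\ge1$. The Perron–Frobenius theorem gives a nonzero vector $\mathbf e\ge0$ with $f'(q)\mathbf e\ge\mathbf e$. Then $w=\mathbf e\,\delta_0$ contradicts the claim. ∎

#### 3. Dynamic contribution

We need a comparison principle. Write $z_+=\max(z,0)$.

**Lemma 2.** *Let $A$ be a nonnegative matrix with $r(A)<1$. Let $z$ be continuous on $[T,\infty)$ and twice differentiable in the interior, with $z(T)\le0$ and $z(\infty)=0$. If $z_i-t_i^2z_i''\le(Az_+)_i$ for all $i$, then $z\le0$.*

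*Proof.* Let $M_i=\sup(z_i)_+$. If $M_i>0$, it is attained at an interior point, where $z_i''\le0$. Hence $M\le AM$, and so $M\le A^mM\to0$. ∎

The next lemma is the main step. It requires neither noise nor positive definiteness.

**Lemma 3.** *Let $u=(u_1,\dots,u_n)$ be even and continuous, with $u(\infty)=0$ and $0\le u_i(\tau)<u_i(0)$ for $\tau\ne0$. Suppose that*

$$u_i=k_i*[D_i\delta+h_i(u)],\qquad D_i\ge0,$$

*where the $h_i$ are power series with nonnegative coefficients that converge at $u(0)$, with $h(0)=0$ and $r(h'(0))<1$. Then each $u_i$ is a Gaussian mixture. Moreover, $u=O(e^{-\gamma|\tau|})$ for every $\gamma>0$ such that $\vartheta:=1-\gamma^2\max_it_i^2>r(h'(0))$.*

*Proof.* For bounded continuous $g$, the bounded solution of $y-t_i^2y''=g$ on $[0,\infty)$ with given $y(0)$ is

$$y(\tau)=y(0)e^{-\tau/t_i}+\int_0^\infty\big[k_i(\tau-s)-k_i(\tau+s)\big]g(s)\,ds .\tag{8}$$

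The kernel in brackets is nonnegative. If $g$ is even, Eq. (8) applies to $y=k_i*[d\,\delta+g]$ for any constant $d$.

*Step 1: iteration at fixed variance.* Start from $v^0=0$ and define

$$v_i^{m+1}=k_i*\big[D_i^m\delta+h_i(v^m)\big],\tag{9}$$

where the constant $D_i^m$ is chosen so that $v_i^{m+1}(0)=u_i(0)$. By Eq. (8) and induction, $0\le v^m\le v^{m+1}\le u$. Evaluating Eq. (9) and the equation for $u$ at zero gives

$$k_i(0)\,(D_i^m-D_i)=\big(k_i*[h_i(u)-h_i(v^m)]\big)(0)\ge0 .$$

So $D_i^m\ge0$, and by Sec. II C every $v_i^m$ is a Gaussian mixture.

The increasing limit $v$ satisfies Eq. (8) with $g=h_i(v)$. It is therefore continuous, and its components are Gaussian mixtures. Moreover, $0\le v\le u$ and $v(0)=u(0)$. On $(0,\infty)$, both $u$ and $v$ solve $y_i-t_i^2y_i''=h_i(y)$.

*Step 2: sliding.* We show that $u\le v$. Fix $\gamma$ as in the statement. Choose $\eta>0$ so small that $A=h'(\eta,\dots,\eta)$ has $r(A)<\vartheta$, and choose $T>0$ such that $u\le\eta$ on $[T,\infty)$. For $s>0$, set

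$$u^s(\tau)=u(\tau+s),\qquad z^s=u^s-v\qquad(\tau\ge0).$$

Then $z^s(0)<0$ in every component, and $z^s(\infty)=0$. Wherever $\tau+s\ge T$,

$$z_i^s-t_i^2(z_i^s)''=h_i(u^s)-h_i(v)\le h_i(u^s)-h_i(\min(u^s,v))\le(Az^s_+)_i .\tag{10}$$

Let $\Sigma$ be the set of $s>0$ for which $z^s\le0$ on $[0,\infty)$. This set is closed in $(0,\infty)$. It contains $[T,\infty)$, by Eq. (10) and Lemma 2 on $[0,\infty)$.

It is also open. If $s\in\Sigma$, then $h(u^s)\le h(v)$, and Eq. (8) gives

$$z_i^s(\tau)\le z_i^s(0)e^{-\tau/t_i}<0 .$$

For $s'$ near $s$, we thus have $z^{s'}<0$ on the compact interval $[0,T]$. Equation (10) and Lemma 2 give $z^{s'}\le0$ on $[T,\infty)$ as well.

Hence $\Sigma=(0,\infty)$. Letting $s\to0$ gives $u\le v$, so $u=v$.

*Step 3: decay.* The positive vector $\mathbf e=\sum_m(A/\vartheta)^m\mathbf 1$ satisfies $A\mathbf e\le\vartheta\mathbf e$. For a large constant $a$, Lemma 2 therefore applies to $z=u-a\,\mathbf e\,e^{-\gamma\tau}$ on $[T,\infty)$. ∎

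*Proof of Theorem 1.* Apply Lemma 1 and discard the components with $\Delta_i\equiv0$. The others have nonzero spectral densities, so $\Delta_i(\infty)=0$ and $\Delta_i(\tau)<\Delta_i(0)$ for $\tau\ne0$. Lemma 3 now applies to $u=\Delta$ with $h(u)=f(q+u)-f(q)$. Finally, $c_\zeta$ and $c$ are power series in $\Delta$ with nonnegative coefficients and no constant term. ∎

#### 4. Rate networks

The proof uses only (P1)–(P3). It therefore also covers the stationary states with $C\ge0$ of multi-population rate networks driven by white noise.

Lemma 3 applies even without noise. For the chaotic network of Ref. [4], with $\phi=\tanh$ and $g>1$, the separatrix solution of $\Delta-\Delta''=g^2F(\Delta)$ is positive and strictly decreasing. Conservation of energy gives

$$\tfrac12\Delta(0)^2=g^2\int_0^{\Delta(0)}F(c)\,dc>\tfrac12g^2F'(0)\Delta(0)^2,$$

so $g^2F'(0)<1$. This classical solution is thus a Gaussian mixture. In particular, it is positive definite, which is not evident from its construction as a particle trajectory.

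### B. Attainable autocorrelation functions

We now show that no further restriction exists. Consider the basic model with $\phi^\alpha(V)=c_1e^{V-\theta}$ in all populations, and write $k=k_{\tau_{\rm m}}$. Here $F^\beta(c)=(\nu^\beta)^2e^c$, so Eq. (1) becomes

$$C^\alpha=\sum_\beta W^{\alpha\beta}\,k*\Big[\frac{\delta}{\nu^\beta}+e^{C^\beta}\Big],\qquad W^{\alpha\beta}=G^{\alpha\beta}(\nu^\beta)^2 .\tag{11}$$

We may treat $W^{\alpha\beta}\ge0$ and $\nu^\beta>0$ as free parameters and choose the couplings and drives afterwards. At nonzero lag, the second moment of the spike trains is $(\nu^\alpha)^2e^{C^\alpha}$. Prescribing $\nu^\alpha$ and $C^\alpha$ is therefore the same as prescribing the first- and second-order spike statistics.

Let $\mathcal X$ be the space of functions $q+\Delta$, where $q$ is a constant and $\Delta$ is even, continuous, integrable, and vanishes at infinity. With the norm $|q|+\|\Delta\|_\infty+\|\Delta\|_1$, it is a Banach algebra under pointwise multiplication. The timescale $\tau_c$ is continuous in this norm wherever $\Delta(0)>0$.

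We call $u^1,\dots,u^M\in\mathcal X$ *attainable* if, for every $\varepsilon>0$, some network has a stationary state in which $M$ of its populations satisfy $\|C^\alpha-u^\alpha\|<\varepsilon$.

**Theorem 2.** *Consider the basic model with exponential nonlinearity, with any number of populations and unrestricted firing rates. Functions $u^\alpha=q^\alpha+\Delta^\alpha\in\mathcal X$, $\alpha=1,\dots,M$, are attainable if and only if, for each $\alpha$,*

$$q^\alpha\ge0\quad\text{and}\quad(1+\tau_{\rm m}^2\omega^2)\,\tilde\Delta^\alpha(\omega)\ \text{ is completely monotone in }\omega^2.\tag{12}$$

*The rates of these $M$ populations can be prescribed arbitrarily. The network can be chosen feedforward, or with $g^{\alpha\beta}>0$ for all pairs of populations.*

*Proof of necessity.* By Eq. (11), $(1+\tau_{\rm m}^2\omega^2)\tilde\Delta^\alpha$ is a nonnegative constant plus the Fourier transform of $\sum_\beta W^{\alpha\beta}e^{q^\beta}(e^{\Delta^\beta}-1)$. By Theorem 1, this sum is an integrable Gaussian mixture. So every stationary state satisfies Eq. (12). The condition passes to limits in $\mathcal X$, because the Fourier transforms converge pointwise.

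*Proof of sufficiency.* Let $\mathcal R\subset\mathcal X$ be the closure of the set of all $C^\alpha$ that occur in feedforward networks. It is a convex cone: place two networks side by side and add a population whose row of $W$ is a positive combination of two given rows. It contains $0$, from a population without input.

Next, let a population with an arbitrary rate $\nu$ be the only input to a new one. By Eq. (11) and continuity,

$$u\in\mathcal R\quad\Longrightarrow\quad k/\nu+k*e^u\in\mathcal R\quad\text{for all }\nu>0 .$$

Letting $\nu\to\infty$ gives $k*e^u\in\mathcal R$, and in particular $1\in\mathcal R$. Multiplying by $\nu$ and letting $\nu\to0$ gives $k\in\mathcal R$.

Let $\mathcal D$ be the closure of the set of decaying parts of elements of $\mathcal R$. The constant part of $u$ only multiplies $e^u$ by a positive number. Hence

$$\Delta\in\mathcal D\quad\Longrightarrow\quad k*e^{a\Delta}\in\mathcal R\quad\text{for all }a>0.\tag{13}$$

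We use Eq. (13) first with small $a$. It gives $k*(e^{a\Delta}-1)/a\in\mathcal D$, and in the limit $k*\Delta\in\mathcal D$. Therefore $\rho_\ell=k^{*\ell}/k^{*\ell}(0)\in\mathcal D$ for every $\ell\ge1$.

We then use it with large $a$. For each $p>0$, Appendix A provides numbers $a_\ell\to\infty$ such that

$$e^{-a_\ell}\big(e^{a_\ell\rho_\ell}-1\big)\longrightarrow e^{-p\tau^2}\quad\text{in }L^1 .\tag{14}$$

Convolution with $k$ turns this into convergence in $\mathcal X$. Thus $e^{-a_\ell}\,k*e^{a_\ell\rho_\ell}\to k*e^{-p\tau^2}$, and $k*H_R\in\mathcal R$ for all $R\ge0$.

Now suppose that $q+\Delta$ satisfies Eq. (12). By Bernstein's theorem,

$$\Delta=\int_{[0,\infty)}k*H_R\;m(dR),$$

where $m$ has the finite mass $\tilde\Delta(0)$. The map $R\mapsto k*H_R$ is bounded and continuous in $\mathcal X$, so $q+\Delta\in\mathcal R$. We place $M$ such networks side by side. The $M$ target populations project nowhere, so their rates are free.

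Finally, add $\eta>0$ to all $W^{\alpha\beta}$, keeping the rates fixed. At $\eta=0$, the derivative of the right-hand side of Eq. (11) with respect to $C$ is strictly triangular in the population indices. With suitable weights on the populations, its norm is at most $1/4$. For small $\eta$, the right-hand side is therefore a contraction of a small ball around the feedforward solution. Iterating from that solution preserves positive definiteness and converges to a nearby stationary state. ∎

For any integrable Gaussian mixture $\psi$, the target $\Delta=\eta\,k*\psi$ satisfies Eq. (12). As $\eta\to0$ and $\tau_{\rm m}\to0$, we have $(e^\Delta-1)/\eta\to\psi$. Thus, up to normalization, every such $\psi$ is a limit of spike-train autocorrelation functions, and the class in Theorem 1 cannot be replaced by a smaller closed cone in $\mathcal X$.

### C. Hierarchies of timescales

In this subsection and the next, we assume that all $\phi^\alpha$ are strictly increasing and that every population receives at least one projection. Then $\nu^\alpha$, $q^\alpha$, and $\Delta^\alpha$ are positive. The matrix

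$$B^{\alpha\beta}=G^{\alpha\beta}(F^\beta)'(q^\beta)$$

is positive exactly on the projections $\beta\to\alpha$. Let $r_\alpha$ be the spectral radius of its restriction to $\alpha$ and all populations with a directed path to $\alpha$.

**Theorem 3.** *Under these assumptions, the following hold.*

*(a) If the network is strongly connected, the ratio of the functions $c_\zeta$ of any two neurons is bounded above and below by positive constants, uniformly in the lag. This remains true if time constants and nonlinearities differ between populations.*

*(b) In the basic model, population $\alpha$ and each of its neurons have*

$$\tau_\infty^\alpha=\frac{\tau_{\rm m}}{\sqrt{1-r_\alpha}}.\tag{15}$$

*(c) Take the basic model with exponential nonlinearity, and fix a graph of projections in which every population projects to itself. Finite numbers $T^\alpha$ are the asymptotic timescales of a stationary state on this graph if and only if $T^\alpha>\tau_{\rm m}$ for all $\alpha$, and $T^\beta\le T^\alpha$ for every projection $\beta\to\alpha$.*

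*(d) In the setting of Theorem 2, any $M$ positive numbers can be approximated arbitrarily well by the integrated timescales $\tau_c^\alpha$ of $M$ populations in a network with all $g^{\alpha\beta}>0$.*

For one population, Eq. (15) is the formula obtained by linearization in Ref. [12].

*Proof.* (a) Equation (2) gives

$$\bar\phi'(\mu+\zeta)^2\,\Delta\le c_\zeta\le c_\zeta(0)\,\Delta/\Delta(0).$$

So $c_\zeta^\alpha$, and after averaging also $c^\alpha$, is comparable to $\Delta^\alpha$. For a projection $\beta\to\alpha$, Eq. (1) gives $\Delta^\alpha\ge B^{\alpha\beta}k^{\alpha\beta}*\Delta^\beta$. Since $\Delta^\beta$ is decreasing,

$$\Delta^\alpha(\tau)\ge B^{\alpha\beta}\Delta^\beta(\tau)\int_0^1k^{\alpha\beta}(s)\,ds\qquad(\tau\ge1).$$

On $[0,1]$, both functions are positive and continuous. Applying this along paths proves (a).

(b) Restrict the system to the populations that define $r_\alpha$. Lemma 1 gives $r_\alpha<1$. Put $\gamma_\alpha=\sqrt{1-r_\alpha}/\tau_{\rm m}$. Lemma 3 gives $\Delta^\alpha=O(e^{-\gamma\tau})$ for every $\gamma<\gamma_\alpha$.

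If $r_\alpha=0$, the matching lower bound follows from Eq. (8). Otherwise, take a nonzero $\mathbf e\ge0$ with $B\mathbf e=r_\alpha\mathbf e$, scaled so that $\mathbf e\le\Delta(0)$. Positivity of its entries propagates along projections, so $\mathbf e_\alpha>0$. Since $h(\Delta)\ge B\Delta$, Lemma 2 applies to $\mathbf e\,e^{-\gamma_\alpha\tau}-\Delta$ on $[0,\infty)$. It gives $\Delta^\alpha\ge\mathbf e_\alpha e^{-\gamma_\alpha\tau}$.

(c) Necessity follows from (b). Conversely, the numbers $T^\alpha$ are constant on strongly connected components. Choose a matrix $B$ that is positive exactly on the graph and has spectral radius $1-(\tau_{\rm m}/T^\alpha)^2$ on the component of $\alpha$. By the ordering of the $T^\alpha$, this number equals $r_\alpha$.

Set $q=B\mathbf 1$, $W^{\alpha\beta}=B^{\alpha\beta}e^{-q^\beta}$, and $\nu^\beta=\nu$. For $C=q+\Delta$, Eq. (11) becomes

$$\Delta=k*\big[\nu^{-1}W\mathbf 1\,\delta+B(e^\Delta-1)\big].$$

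Since $r(B)<1$, for large $\nu$ the right-hand side is a contraction of a small ball in a supremum norm with suitable weights on the populations. Iteration from zero gives a positive definite solution that vanishes at infinity. Now apply (b).

(d) The targets $\Delta=a\,k*H_R$ satisfy Eq. (12), and

$$\tau_c=\int_0^\infty\frac{e^{\Delta(\tau)}-1}{e^{\Delta(0)}-1}\,d\tau$$

is continuous in $(a,R)$. It tends to $0$ for $R=0$ and $a\to\infty$, and to infinity for $a=1$ and $R\to\infty$. It therefore takes every positive value. Apply Theorem 2. ∎

The two timescales nearly coincide in the examples of Ref. [12], but across architectures they behave very differently. The networks in (d) have an arbitrary hierarchy of $\tau_c$ and a single value of $\tau_\infty$.

### D. Variability within a population

Although the neurons of one population share their asymptotic decay, their integrated timescales generally differ.

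**Theorem 4.** *Under the assumptions of Sec. III C, fix a population in a stationary state.*

*(a) The integrated timescale of a neuron is a function of its firing rate. It never exceeds the voltage timescale $\int_0^\infty\Delta(\tau)\,d\tau/\Delta(0)$.*

*(b) All neurons have the same normalized function $c_\zeta/c_\zeta(0)$ if and only if $\phi(V)=A_0+A_1e^{bV}$ for some constants $A_0,A_1,b$.*

*(c) Let $\phi(V)=c_1\Phi(V-\theta)$, where $\Phi$ is the standard normal distribution function. A neuron of rate $\nu_\zeta$ has the timescale $\mathcal T(|a|)$, where $a=\Phi^{-1}(\nu_\zeta/c_1)$ and*

$$\mathcal T(a)=\int_0^\infty\frac{J_a(\tau)}{J_a(0)}\,d\tau,\qquad J_a(\tau)=\int_0^{\Delta(\tau)/(1+\Delta(0))}\frac{e^{-a^2/(1+y)}}{\sqrt{1-y^2}}\,dy .$$

*The function $\mathcal T$ is strictly decreasing on $[0,\infty)$. Across the population, $a$ is Gaussian with mean $(\mu-\theta)/\sqrt{1+\Delta(0)}$ and variance $q/(1+\Delta(0))$.*

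Part (c) gives the full distribution of timescales for the error function nonlinearity. Among neurons that fire below half the maximal rate, those that fire faster have strictly longer timescales.

*Proof.* (a) The rate is strictly increasing in $\zeta$, and $c_\zeta/c_\zeta(0)\le\Delta/\Delta(0)$.

(b) The function $\Delta$ takes all values in $(0,\Delta(0)]$. If all normalized functions agree, the ratio of the first two coefficients in Eq. (2) is therefore independent of $\zeta$. By continuity, $\bar\phi''=b\bar\phi'$ for a constant $b$. A strictly increasing affine function is not nonnegative, so $b\ne0$ and $\bar\phi$ has the stated form. Gaussian smoothing is injective on functions of exponential growth, so $\phi$ has this form too. The converse follows directly from Eq. (2).

(c) We have $\nu_\zeta=c_1\Phi(a)$ with $a=(\mu+\zeta-\theta)/\sqrt{1+\Delta(0)}$. The second moment of the intensity is $c_1^2$ times the probability that two standard Gaussians with correlation $y=\Delta(\tau)/(1+\Delta(0))$ are both below $a$. The derivative of this probability with respect to $y$ is their joint density at $(a,a)$ [19]. Hence $c_\zeta=c_1^2J_a/2\pi$.

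Increasing $a^2$ multiplies the integrand of $J_a$ by a strictly increasing function of $y$. This strictly decreases $J_a(\tau)/J_a(0)$ for every $\tau>0$. ∎

## IV. Leaky Integrate-and-Fire Neurons

We now consider identical LIF neurons, $\tau_{\rm m}\dot V=-V+I$, with threshold $\theta$, reset $V_{\rm r}<\theta$, and no refractory period. The synaptic filter is $\kappa(t)=\Theta(t)e^{-t/\tau_{\rm s}}/\tau_{\rm s}$.

We use feedforward networks started at $t=0$ from bounded initial voltages. Each population consists of an excitatory and an inhibitory copy with opposite weights, so the mean synaptic input cancels. In DMFT, the current $I^\alpha$ is then Gaussian, with a constant mean set by the drive and covariance

$$C^\alpha(t,s)=\sum_\beta G^{\alpha\beta}\big\langle(\kappa*x^\beta)(t)\,(\kappa*x^\beta)(s)\big\rangle ,$$

where $x^\beta$ is the spike train of a neuron driven by $I^\beta$.

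**Theorem 5.** *Let $\psi$ be any real, continuous, positive definite function, and let $T,\varepsilon>0$. There are such a network, initial voltage distributions, a population $\alpha$, and a constant $q$ with*

$$|C^\alpha(t+\tau,t)-q-\psi(\tau)|<\varepsilon$$

*for all $|\tau|\le T$ and all sufficiently large $t$.*

*Proof.* Let $\mathcal B$ be the set of bounded continuous $\psi$ such that, for every $\varepsilon>0$, some bounded network covariance $C$ and some constant $q$ satisfy

$$\limsup_{t,s\to\infty}|C(t,s)-q-\psi(t-s)|<\varepsilon .$$

As in Sec. III B, this is a convex cone. It is closed under uniform limits.

A constant suprathreshold drive produces periodic firing with any desired period $2\pi/\omega$. With uniformly distributed initial phases, such a population shows that

$$\sum_{n\ge1}\frac{\cos n\omega\tau}{1+n^2\omega^2\tau_{\rm s}^2}\in\mathcal B .\tag{16}$$

Next, let $Z$ be a centered Gaussian current with a bounded network covariance $C$. Drive a population by $I=a(b+Z)$ with $a,b>0$. Including the resets, the voltage equation is

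$$\tau_{\rm m}(\theta-V_{\rm r})\,x=I-V-\tau_{\rm m}\dot V .$$

The voltage is at most $\theta$. It is at least a constant minus the membrane-filtered negative part of $I$. Hence its $L^2$ norm is at most $\text{const}+a\epsilon_b$, where $\epsilon_b=\sup_t\|(b+Z(t))_-\|_{L^2}$. We convolve with $\kappa$ and integrate the last term by parts. This gives

$$\frac{\tau_{\rm m}(\theta-V_{\rm r})}{a}\,\kappa*x=\kappa*(b+Z)+O(a^{-1}+\epsilon_b)\quad\text{in }L^2,$$

uniformly in time.

Gaussian tails give $b\epsilon_b\to0$ as $b\to\infty$. Choose first $b$ and then $a$ large. At large times, the second moment of the left-hand side is then arbitrarily close to $b^2$ plus the covariance of $\kappa*Z$. Thus $\psi\in\mathcal B$ implies $k_{\tau_{\rm s}}*\psi\in\mathcal B$.

Applying this repeatedly to Eq. (16) and normalizing isolates the first harmonic. So $\cos\omega\tau\in\mathcal B$ for all $\omega>0$. By Bochner's theorem, positive combinations of cosines approximate the given $\psi$ uniformly on $[-T,T]$. ∎

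## V. Discussion

We have characterized the temporal correlations that block-structured random connectivity can generate in the mean-field theory of GLM neurons with exponential filters. In a stationary state, every autocorrelation function is a Gaussian mixture. For the basic model with exponential nonlinearity, Eq. (12) is the only restriction on the closure of the attainable set.

The restriction can be tested without knowing the connectivity. Completely monotone functions are log-convex, so for example $c(5\tau)^2\le c(\tau)\,c(7\tau)$ at every lag. A violation of this inequality, a negative lobe, or a spectral peak cannot be explained by adding populations, loops, or delays. It requires an ingredient outside the model, such as spike history, adaptation, or fluctuating population activity. Conversely, positive mixtures of exponentials, which are used to estimate timescales [20], cover only part of the attainable class.

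For cortical hierarchies, the definition of the timescale matters. In a strongly connected GLM network with increasing nonlinearities, all neurons share their asymptotic decay, even if cellular time constants vary between areas. Integrated timescales, in contrast, can differ arbitrarily among identical neurons. Within this theory, a hierarchy across reciprocally connected areas reflects different weights of fast and slow components.

The results have three limitations. First, they concern the mean-field equations. We have not derived these equations from finite networks, and we have not shown that the recurrent states we construct are dynamically stable. Second, the constructions use high firing rates, and most use many auxiliary populations. They show that the necessary conditions cannot be improved, but they leave open which part of the attainable set is reached at physiological rates. Third, Theorem 5 uses regularly firing source populations and no refractory period, and its states are only approximately stationary. The attainable set for LIF networks in which all neurons fire irregularly remains to be determined.

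## Appendix

### A. Gaussian limit of a chain

We prove Eq. (14), measuring time in units of $\tau_{\rm m}$. We have $\rho_\ell(\tau)=\langle\cos\Omega\tau\rangle$, where $\Omega$ has a density proportional to $(1+\omega^2)^{-\ell}$. For $\ell\ge5$,

$$\langle\Omega^2\rangle=\frac1{2\ell-3},\qquad\langle\Omega^4\rangle=\frac3{(2\ell-3)(2\ell-5)} .$$

Choose $a_\ell=2p(2\ell-3)$. The Taylor bounds for the cosine give

$$p\tau^2\Big(1-\frac{\tau^2}{4(2\ell-5)}\Big)\le a_\ell\,(1-\rho_\ell(\tau))\le p\tau^2 .$$

Hence $y_\ell=e^{-a_\ell}(e^{a_\ell\rho_\ell}-1)$ converges pointwise to $e^{-p\tau^2}$, and $0\le y_\ell\le e^{-p\tau^2/2}$ for $|\tau|\le\sqrt\ell$.

The function $\rho_\ell$ is a Gaussian mixture, so it decreases in $|\tau|$. For $|\tau|>\sqrt\ell$, we therefore have

$$y_\ell\le a_\ell\rho_\ell\,e^{-a_\ell(1-\rho_\ell)}\le a_\ell\rho_\ell\,e^{-p\ell/2}.$$

Since $\int\rho_\ell=1/k^{*\ell}(0)=O(\sqrt\ell)$, the integral over this region tends to zero. Dominated convergence on $|\tau|\le\sqrt\ell$ completes the proof.

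### B. Convergence of means and variances implies stationarity

Consider the time-dependent DMFT for GLM neurons without synaptic filters, started from Gaussian voltages independent of the input. Write $t_\alpha=\tau_{\rm m}^\alpha$. The centered voltage obeys $t_\alpha\dot U=-U+\eta$, where $\eta$ is Gaussian with covariance

$$\sum_\beta G^{\alpha\beta}\Big[\nu^\beta(t)\,\delta(t-s)+\big\langle\phi^\beta(V^\beta(t))\,\phi^\beta(V^\beta(s))\big\rangle\Big].$$

**Proposition.** *If all means $\mu^\alpha(t)$ and variances $C^\alpha(t,t)$ have finite limits as $t\to\infty$, then $C^\alpha(t+\tau,t)$ converges locally uniformly to a solution of Eq. (1). Theorem 1 applies to this limit.*

*Proof.* The shifted functions $C(t+t_0,s+t_0)$ are bounded. By the integral form of the voltage equation, they are uniformly Lipschitz. Consider any subsequential limit as $t_0\to\infty$. It is a positive definite kernel with constant diagonal $C_0$. It solves the same equations on the whole time axis, with input covariance $D\delta+f(C)$, where $D$ and $f$ are determined by the limiting means and variances.

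Computing the variance of $e^{t/t_\alpha}U(t)-e^{s/t_\alpha}U(s)$ in two ways gives, for $t\ge s$,

$$C^\alpha(t,s)=C_0^\alpha\cosh\frac{t-s}{t_\alpha}-\frac{D_\alpha}{2t_\alpha}\sinh\frac{t-s}{t_\alpha}-\frac1{2t_\alpha^2}\int_s^t\!\!\int_s^te^{(t'+s'-t-s)/t_\alpha}f_\alpha(C(t',s'))\,dt'ds' .$$

For two such limits, let $d(x)$ be the supremum of their absolute difference over all populations and all $|t-s|\le x$. Since $f$ is Lipschitz, $d(x)\le\text{const}\cdot\int_0^xd(x')\,dx'$ on every bounded interval. Gronwall's inequality gives $d=0$, so the limit is unique.

Any time shift of a limit is again a limit. The limit therefore depends only on $t-s$, and it solves Eq. (1). ∎
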